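\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\HYP}{\operatorname{HYP}}
\newcommand{\APP}{\operatorname{APP}}
\newcommand{\XH}{X_{\mathrm{opt}}^{\mathrm{HYP}}}
\newcommand{\XA}{X_{\mathrm{opt}}^{\mathrm{APP}}}
\newcommand{\XHr}{\widehat X_{\mathrm{opt}}^{\mathrm{HYP}}}
\newcommand{\XAr}{\widehat X_{\mathrm{opt}}^{\mathrm{APP}}}
\newcommand{\ee}{\varepsilon}

\begin{document}

\title{\bf Multiplicative Approximations and Optimal Hypervolume Distributions:\\
A Complete Characterization\\ and the Exact Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evolutionary algorithms for multi-objective problems represent a Pareto front by $\mu$ points, and many of them select these points by maximizing the hypervolume. For two objectives, Friedrich, Neumann, and Thyssen proved that this yields the optimal multiplicative approximation ratio on linear fronts and on the fronts $c/x$. We prove a strong converse: on every other differentiable front, the hypervolume misses the optimal ratio for all but finitely many $\mu$, even if the reference point is chosen separately for each $\mu$. We also characterize the fronts on which it is asymptotically optimal, and we compute its asymptotic error on every front with a continuously turning tangent. Finally, we determine its worst-case approximation ratio, exactly for every $\mu$ when the extreme points are included and up to $O(\mu^{-3})$ for a fixed reference point. This closes the constant-factor gap between the bounds of Bringmann and Friedrich.
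\end{abstract}

\section{Introduction}

An optimization problem with conflicting objectives has a whole set of optimal trade-offs, its \emph{Pareto front}. This set is usually too large to be listed, so one looks for a small subset that represents it well. Multi-objective evolutionary algorithms search for such a subset with a population of $\mu$ solutions. A widely used way to compare populations is the hypervolume indicator~\cite{ZT99}, on which algorithms such as the SMS-EMOA~\cite{BNE07} base their selection.

The value of the hypervolume does not say how much a decision maker loses by choosing from the population instead of the whole front. The multiplicative approximation ratio~\cite{PY00} measures precisely this loss. It is therefore natural to ask when a set of maximal hypervolume also has the best approximation ratio, and how far off it is otherwise.

For two objectives, several answers are known. Hypervolume-optimal points are equally spaced on linear fronts~\cite{EDB07,ABBZ09}, and Brockhoff~\cite{Bro10} determined them there for all reference points. Auger et al.~\cite{ABBZ09} found that their limit density is proportional to the square root of the absolute slope of the front. Friedrich, Neumann, and Thyssen~\cite{FNT15} proved that the optimal hypervolume distribution equals the optimal approximation distribution on linear fronts and on the fronts $f(x)=c/x$, provided that both contain the extreme points or that the reference point is suitably chosen. They observed numerically that the two differ on some other fronts, and they asked for results on broader classes of functions.

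Bringmann and Friedrich~\cite{BF13} studied the worst case over all fronts on which the two objectives vary by factors $\alpha$ and $\beta$. Under conditions on the reference point, they bounded the ratio of a hypervolume-optimal set by $1+(\sqrt\alpha+\sqrt\beta)/(\mu-4)$. For $\alpha=\beta$ they gave a lower bound of the same order with a smaller constant. More recently, Emmerich~\cite{Emm26} compared the optimal distributions of the hypervolume and of the magnitude indicator on a linear front, and Warnow~\cite{War26} proved general inequalities between gap-type and volume-type quality measures. To our knowledge, neither the set of fronts on which the hypervolume is optimal nor the worst-case constant has been determined.

This paper settles both questions for two objectives. Our main result turns the theorems of~\cite{FNT15} into a characterization. If the hypervolume attains the optimal ratio on a differentiable front for infinitely many $\mu$, then the front is linear or of the form $c/x$ (Theorem~\ref{thm:main}). The same holds if the reference point may be tuned for each $\mu$ (Theorem~\ref{thm:mainr}). We assume no regularity beyond that of~\cite{FNT15}, and a single kink can make the statement false.

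The proof has an analytic and an arithmetic part. We first compare the approximation errors of the two distributions for large $\mu$ and obtain the limit of their quotient on every smooth front (Theorem~\ref{thm:limit}). The quotient tends to one exactly on lines and on arcs of hyperbolas, possibly prolonged by their tangents (Theorem~\ref{thm:tangent}). On a prolonged arc, exact optimality forces an equation in two integers, and we show that it has only finitely many solutions.

Our second result is the worst-case ratio of the hypervolume. With the extreme points included, it is the root $\delta_\mu$ of the quadratic equation
\[
(\mu-2)^2(\delta-1)^2\min\{\alpha,\beta\}=(\alpha-\delta)(\beta-\delta)
\]
in $(1,\min\{\alpha,\beta\}]$ (Theorem~\ref{thm:worst}). For a fixed reference point it is $\delta_\mu-O(\mu^{-3})$ (Theorem~\ref{thm:worstr}). For $\alpha=\beta$, the coefficient of $1/\mu$ is thus $\sqrt\alpha-1/\sqrt\alpha$, compared with $2\sqrt\alpha$ in the upper bound of~\cite{BF13}.

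Section~\ref{sec:prelim} defines the two quality measures. Section~\ref{sec:fixed} treats distributions that contain both extreme points, and Section~\ref{sec:ref} carries the results over to distributions that depend on a reference point. We close with some open questions.

\section{The Hypervolume Indicator and the Approximation Ratio}\label{sec:prelim}

We maximize two positive objectives. A \emph{front} is a continuous, strictly decreasing function $f\colon[x_{\min},x_{\max}]\to(0,\infty)$, with $0<x_{\min}<x_{\max}$, that is differentiable on the open interval. This includes all fronts of~\cite{FNT15}. We write
\[
y_{\min}=f(x_{\max}),\qquad y_{\max}=f(x_{\min}),\qquad s=-f'.
\]
The slope $s$ may vanish and need not be continuous. It is integrable because $f$ is monotone, and hence $\int_u^v s=f(u)-f(v)$ by~\cite[Theorem~7.21]{Rud87}. We call $f$ \emph{smooth} if $s$ extends to a continuous map from $[x_{\min},x_{\max}]$ to $[0,\infty]$.

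A \emph{solution set} is a set $X=\{x_1<\dots<x_\mu\}$ of $\mu\ge2$ points of the domain, where $x_i$ stands for $(x_i,f(x_i))$. The points $x_2,\dots,x_{\mu-1}$ are its \emph{inner points}, and the intervals $[x_i,x_{i+1}]$ are its \emph{gaps}.

\subsection{Hypervolume indicator}

For a reference point $r=(r_1,r_2)$, the hypervolume $\HYP_r(X)$ is the area of $\bigcup_i[r_1,x_i]\times[r_2,f(x_i)]$, where an interval with reversed ends is empty. We always assume that some point of the front exceeds $r$ in both coordinates, since otherwise the indicator is identically zero.

It is convenient to work with the area that $X$ fails to dominate. The \emph{loss} of a gap and of a set are
\[
L(u,v)=\int_u^v\bigl(f(t)-f(v)\bigr)\,dt,\qquad L(X)=\sum_{i=1}^{\mu-1}L(x_i,x_{i+1}).
\]
If all points of $X$ dominate $r$, then
\begin{equation}\label{eq:hyp}
\HYP_r(X)=(x_1-r_1)(f(x_1)-r_2)+\int_{x_1}^{x_\mu}(f-r_2)-L(X).
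\end{equation}
The \emph{contribution} of a point is the hypervolume lost by deleting it. For an inner point $z$ with neighbors $u<v$, it is the area of a rectangle:
\begin{equation}\label{eq:con}
L(u,v)-L(u,z)-L(z,v)=(z-u)\bigl(f(z)-f(v)\bigr).
\end{equation}

\begin{definition}
A solution set is \emph{loss-minimal} if no set of the same size with the same first and last point has a smaller loss.
\end{definition}

In a loss-minimal set, each inner point maximizes~\eqref{eq:con} between its neighbors. Differentiation gives the condition of Auger et al.~\cite{ABBZ09},
\begin{equation}\label{eq:first}
(x_i-x_{i-1})\,s(x_i)=f(x_i)-f(x_{i+1})\qquad(1<i<\mu).
\end{equation}

\subsection{Approximations}

\begin{definition}
The \emph{approximation ratio} $\APP(X)$ is the least $\delta$ such that every $x\in[x_{\min},x_{\max}]$ satisfies $x\le\delta x_i$ and $f(x)\le\delta f(x_i)$ for some $x_i\in X$.
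\end{definition}

A point $z$ of a gap $[u,v]$ is approximated with ratio $\min\{z/u,f(z)/f(v)\}$. The first term increases in $z$ and the second decreases. So the gap has a unique \emph{worst point} $z\in(u,v)$ and a \emph{ratio} $\delta(u,v)$, given by
\begin{equation}\label{eq:worst}
z=\delta(u,v)\,u,\qquad f(z)=\delta(u,v)\,f(v).
\end{equation}
With $\delta(u,u)=1$, the ratio is continuous and grows strictly when the gap is enlarged. We have
\begin{equation}\label{eq:app}
\APP(X)=\max\Bigl\{\frac{y_{\max}}{f(x_1)},\ \delta(x_1,x_2),\dots,\delta(x_{\mu-1},x_\mu),\ \frac{x_{\max}}{x_\mu}\Bigr\}.
\end{equation}
Scaling an objective by a positive constant, or exchanging the two objectives, preserves all ratios and multiplies all losses by a common factor.

\section{Results with both extreme points included}\label{sec:fixed}

In this section the two optimal distributions must contain $x_{\min}$ and $x_{\max}$. By~\eqref{eq:hyp}, maximizing the hypervolume then means minimizing the loss, for any reference point dominated by the whole front. Several lemmas are stated for general loss-minimal sets so that they can be used again in Section~\ref{sec:ref}.

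\begin{definition}
Among the sets of $\mu$ points containing $x_{\min}$ and $x_{\max}$, an \emph{optimal hypervolume distribution} $\XH(\mu,f)$ is one of least loss, and an \emph{optimal approximation distribution} $\XA(\mu,f)$ is one of least approximation ratio. Their \emph{error quotient} is
\[
Q_\mu=\frac{\APP(\XH(\mu,f))-1}{\APP(\XA(\mu,f))-1}\ \ge 1 .
\]
\end{definition}

An optimal hypervolume distribution exists by compactness, as~\eqref{eq:con} rules out repeated points. It need not be unique. Unless stated otherwise, our results hold for every choice of it.

\subsection{Optimal approximations}

Equal gap ratios are sufficient for an optimal approximation by~\cite[Lemma~1]{FNT15}. We also need that they are necessary.

\begin{lemma}\label{lem:equal}
The set $\XA(\mu,f)$ exists and is unique. It is the only set of $\mu$ points containing both extreme points in which all gaps have the same ratio.
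\end{lemma}

\begin{proof}
By compactness, the ratio attains its minimum over the weakly increasing $\mu$-tuples from $x_{\min}$ to $x_{\max}$. Suppose that a minimizer has unequal gap ratios, with maximum $\delta$. Then a gap of ratio $\delta$ is adjacent to a gap of smaller ratio. Moving their common point slightly into the former makes both ratios smaller than $\delta$. Repeating this brings all ratios below $\delta$, a contradiction. So every minimizer has equal ratios, and in particular distinct points.

Starting from $x_1=x_{\min}$, a common ratio $\delta$ determines $x_2,\dots,x_\mu$ successively, and each of them increases strictly with $\delta$. Hence only one value of $\delta$ gives $x_\mu=x_{\max}$.
\end{proof}

For large $\mu$, both distributions are described by the function $w$ and the integrals $G$ and $H$ defined by
\[
w(x)=\frac{\sqrt{s(x)}}{f(x)+x\,s(x)},\qquad G(J)=\int_J w\sqrt s,\qquad H(J)=\int_J\sqrt s .
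\]
Here $J$ is a subinterval of the domain of positive length, and we omit it when it is the whole domain. Since $0\le w(x)\le 1/(2\sqrt{xf(x)})$ and $0<\int_Js<\infty$, both integrals are positive and finite. We write $\|w\|$ for the essential supremum of $w$. Geometrically, the tangent at $x$ cuts a triangle of area $1/(2w(x)^2)$ off the positive quadrant.

A sequence of solution sets is \emph{fine} if the length of the longest interval into which the points cut the domain tends to zero. By compactness, $\delta(u,v)-1$ and $L(u,v)$ are bounded away from zero whenever $v-u$ is. Together with~\eqref{eq:app}, this shows that every sequence whose approximation ratio tends to one is fine. The next lemma is a Riemann-sum estimate.

\begin{lemma}\label{lem:sums}
For every fine sequence and every interval $J$,
\[
\sum_J\bigl(\delta(x_i,x_{i+1})-1\bigr)\to G(J)
\quad\text{and}\quad
\sum_J\sqrt{2L(x_i,x_{i+1})}\to H(J),
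\]
where the sums range over the gaps contained in $J$.
\end{lemma}

\begin{proof}
For each set define step functions $\varphi$ and $\psi$ that vanish outside $[x_1,x_\mu]$. On a gap $[u,v]$ of length $a$ and ratio $1+\ee$, put $\varphi=\ee/a$ and $\psi=\sqrt{2L(u,v)}/a$.

Fix an interior point $x$ of the domain that belongs to none of the sets. It eventually lies in a gap $[u,v]$, and $f(t)=f(x)-s(x)(t-x)+o(a)$ uniformly on this gap. Hence $L(u,v)=s(x)a^2/2+o(a^2)$. For the worst point $z=(1+\ee)u$ we get
\[
\ee f(v)=f(z)-f(v)=s(x)(a-\ee u)+o(a).
\]
Thus $\varphi\to s/(f+xs)=w\sqrt s$ and $\psi\to\sqrt s$ almost everywhere.

From $\ee u\le a$ we obtain $\varphi\le1/x_{\min}$, and $L(u,v)\le a\,(f(u)-f(v))$ gives $\int\psi^2\le2(y_{\max}-y_{\min})$. Both sequences are therefore uniformly integrable and converge in $L^1$ by Vitali's theorem. The two sums are the integrals of $\varphi$ and $\psi$ over the union of the gaps contained in $J$. This union differs from $J$ by a set whose measure tends to zero.
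\end{proof}

Since $\delta(u,v)\le v/u$, the ratio of equally spaced points tends to one. The optimal approximation distributions thus form a fine sequence, and Lemmas~\ref{lem:equal} and~\ref{lem:sums} give
\begin{equation}\label{eq:G}
\mu\,\bigl(\APP(\XA(\mu,f))-1\bigr)\to G .
\end{equation}

\subsection{Analytic results for large populations}

We now turn to the hypervolume. The density in the following lemma is the one found by Auger et al.~\cite{ABBZ09}. We give a proof because we need it for discontinuous slopes and moving end points.

\begin{lemma}\label{lem:density}
Consider a sequence of loss-minimal sets $X$ with $\mu\to\infty$, $x_1\to x_{\min}$, and $x_\mu\to x_{\max}$. Then the sequence is fine, $\mu L(X)\to H^2/2$, and the fraction of gaps contained in an interval $J$ tends to $H(J)/H$.
\end{lemma}

\begin{proof}
Let $n=\mu-1$, fix $\theta>1$, and put $\lambda=\theta^2H^2/(2n^2)$. Starting at $x_1$, mark off gaps of loss $\lambda$ until $x_\mu$ is reached, the last gap having loss at most $\lambda$. These auxiliary sets form a fine sequence. If $N$ is their number of gaps, Lemma~\ref{lem:sums} gives $(N-1)\theta H/n\le H+o(1)$. So eventually $N\le n$. Adding points lowers the loss, and hence $L(X)\le n\lambda$. As $\theta>1$ was arbitrary, $\limsup 2nL(X)\le H^2$. In particular, the given sequence is fine.

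Let $h_i=\sqrt{2L(x_i,x_{i+1})}$. Lemma~\ref{lem:sums} gives $\sum_i h_i\to H$, so
\[
\Bigl(\sum_i\Bigl|h_i-\frac Hn\Bigr|\Bigr)^2\le n\sum_i\Bigl(h_i-\frac Hn\Bigr)^2=2nL(X)-2H\sum_ih_i+H^2\le o(1).
\]
All these expressions are nonnegative and therefore tend to zero. This shows $2nL(X)\to H^2$. If $J$ contains $N_J$ gaps, it also shows $N_JH/n=\sum_Jh_i+o(1)\to H(J)$.
\end{proof}

A limit density does not determine the approximation ratio, because a single exceptional gap can dominate~\eqref{eq:app}. The next lemma excludes such gaps on smooth fronts. Its proof uses the Monge property of the hypervolume, observed by Kuhn et al.~\cite{KFP16}, and the path-exchange argument for Monge graphs~\cite{AST94}.

\begin{lemma}\label{lem:largest}
In the situation of Lemma~\ref{lem:density}, let $1+\ee$ be the largest gap ratio of $X$. Then $\liminf\mu\ee\ge H\|w\|$. If $f$ is smooth, then $\mu\ee\to H\|w\|$.
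\end{lemma}

\begin{proof}
Lemma~\ref{lem:sums} gives $\ee N_J\ge G(J)-o(1)$. With Lemma~\ref{lem:density} we get $\liminf\mu\ee\ge H\cdot G(J)/H(J)$. By Lebesgue's differentiation theorem, $G(J)/H(J)\to w(x)$ as $J$ shrinks to $x$, for almost every $x$ with $s(x)>0$. Since $w=0$ where $s=0$, the first claim follows.

For the second claim, we first bound the gain from one additional point. Let $\ell_k$ be the least loss of a set with $k$ gaps and the same end points as $X$. For $k\ge2$, let $u_0<\dots<u_{k-1}$ and $v_0<\dots<v_{k+1}$ attain $\ell_{k-1}$ and $\ell_{k+1}$. Let $j\ge0$ be the least index with $v_{j+2}\le u_{j+1}$, and note that $j=k-2$ satisfies this inequality. Then $u_j<v_{j+1}<v_{j+2}\le u_{j+1}$. The sets
\[
\{u_0,\dots,u_j,v_{j+2},\dots,v_{k+1}\}\quad\text{and}\quad\{v_0,\dots,v_{j+1},u_{j+1},\dots,u_{k-1}\}
\]
have $k$ gaps each, and their losses add up to
\[
\ell_{k-1}+\ell_{k+1}-(v_{j+1}-u_j)\bigl(f(v_{j+2})-f(u_{j+1})\bigr)\le\ell_{k-1}+\ell_{k+1}.
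\]
So $\ell_k$ is convex in $k$. For $n=\mu-1$, fixed $0<\theta<1$, and $k=\lfloor\theta n\rfloor$, Lemma~\ref{lem:density} yields
\[
\Delta:=\ell_n-\ell_{n+1}\le\frac{\ell_k-\ell_n}{n-k}=(1+o(1))\frac{H^2}{2\theta n^2}.
\]
Letting $\theta\to1$, we obtain
\begin{equation}\label{eq:gain}
\limsup 2\mu^2\Delta\le H^2 .
\end{equation}

Now let $f$ be smooth, and let $[u,v]$ be a gap of ratio $1+\ee$, with length $a$ and worst point $z$. Pass to a subsequence along which $\mu\ee$ tends to its upper limit and $[u,v]$ shrinks to a point $x^*$. Put $\sigma=s(x^*)\in[0,\infty]$. Below, $\xi$ denotes a point supplied by the mean value theorem, so that always $s(\xi)\to\sigma$. We distinguish three cases.

\emph{The first case is $0<\sigma<\infty$.} Fix $m$ and take $m$ consecutive gaps that include $[u,v]$. They also shrink to $x^*$. By~\eqref{eq:first}, two adjacent lengths among them have quotient $s(x_i)/s(\xi)\to1$. Hence they all have length $(1+o(1))a$, and their total loss is $(1+o(1))\,m\sigma a^2/2$. Dividing their union into $m+1$ gaps of equal length lowers this to $(1+o(1))\,m^2\sigma a^2/(2(m+1))$. Therefore
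\[
\Delta\ge(1+o(1))\,\frac m{m+1}\cdot\frac{\sigma a^2}2 .
\]
Since $m$ was arbitrary, \eqref{eq:gain} gives $\limsup\mu a\sqrt\sigma\le H$. From $\ee f(v)=s(\xi)(a-\ee u)$ we get $\ee/a\to w(x^*)\sqrt\sigma$. As $w$ is continuous at $x^*$, this yields $\lim\mu\ee\le Hw(x^*)\le H\|w\|$.

\emph{The second case is $\sigma=0$.} Insert the point $z'$ with $f(z')=(f(z)+f(v))/2$. Then $f(z')-f(v)=\ee f(v)/2$ and $z'-u\ge z'-z=\ee f(v)/(2s(\xi))$. By~\eqref{eq:con}, $\Delta\ge\ee^2y_{\min}^2/(4s(\xi))$, and~\eqref{eq:gain} gives $\mu\ee\to0$.

\emph{The third case is $\sigma=\infty$.} Insert $z'=(u+z)/2$. Then $z'-u=\ee u/2$ and $f(z')-f(v)\ge f(z')-f(z)=s(\xi)\ee u/2$. So $\Delta\ge s(\xi)\ee^2x_{\min}^2/4$, and again $\mu\ee\to0$.
\end{proof}

This determines how much the hypervolume loses on a given front.

\begin{theorem}\label{thm:limit}
For every front, $\liminf_{\mu\to\infty}Q_\mu\ge H\|w\|/G$. For every smooth front,
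\[
\APP(\XH(\mu,f))=1+\frac{H\|w\|+o(1)}{\mu}
\quad\text{and}\quad
\lim_{\mu\to\infty}Q_\mu=\frac{H\|w\|}{G}.
\]
\end{theorem}

\begin{proof}
The sets $\XH(\mu,f)$ are loss-minimal, and their approximation ratio is their largest gap ratio. Combine Lemma~\ref{lem:largest} with~\eqref{eq:G}.
\end{proof}

By definition, $G\le H\|w\|$. The following fronts are those on which equality holds.

\begin{definition}
A front is a \emph{tangent front} if it is linear, or if there are $c>0$ and $x_{\min}\le p<q\le x_{\max}$ such that
\[
f(x)=\begin{cases}
2c/p-cx/p^2&\text{for }x\le p,\\
c/x&\text{for }p\le x\le q,\\
2c/q-cx/q^2&\text{for }x\ge q.
\end{cases}
\]
\end{definition}

The proof leads to a differential equation of Clairaut type, whose classical solutions are a family of lines, their envelope, and curves pieced together from these. We only know the equation almost everywhere, so we use two properties of the derivative of a function $F$ that is differentiable on an open interval. By Darboux's theorem, $F'$ has the intermediate value property. By the Denjoy--Clarkson theorem~\cite{Cla47}, the preimage under $F'$ of an open interval is empty or has positive measure.

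\begin{theorem}\label{thm:tangent}
A front satisfies $H\|w\|=G$ if and only if it is a tangent front. Consequently, $Q_\mu\to1$ on tangent fronts, and $\liminf Q_\mu>1$ on all other fronts.
\end{theorem}

\begin{proof}
A tangent front is smooth and has constant $w$. The constant is $\sqrt\sigma/d$ for $f(x)=d-\sigma x$, and $1/(2\sqrt c)$ otherwise. So $H\|w\|=G$.

Conversely, assume $H\|w\|=G$ and define $c>0$ by $\|w\|=1/(2\sqrt c)$. Then $\int(\|w\|-w)\sqrt s=0$, so almost every $x$ with $s(x)>0$ satisfies
\begin{equation}\label{eq:clairaut}
f(x)+x\,s(x)=2\sqrt{c\,s(x)} .
\end{equation}

We first show that~\eqref{eq:clairaut} holds at every interior point. Suppose that it fails at a point $x_0$ with $s(x_0)>0$. By continuity of $f$, there are open intervals $U\ni x_0$ and $V\ni s(x_0)$, with $V\subset(0,\infty)$, such that $f(x)+x\sigma\ne2\sqrt{c\sigma}$ for all $(x,\sigma)\in U\times V$. By the Denjoy--Clarkson theorem, $\{x\in U\mid s(x)\in V\}$ has positive measure, a contradiction. So at every interior point, either $s(x)=0$ or~\eqref{eq:clairaut} holds. The latter implies $s(x)\ge y_{\min}^2/(4c)$. Since $s$ is not identically zero, Darboux's theorem excludes the value zero.

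Equation~\eqref{eq:clairaut} is quadratic in $\sqrt{s(x)}$. It gives $xf(x)\le c$ and
\[
x\sqrt{s(x)}=\sqrt c\pm\sqrt{c-xf(x)} .
\]
Let $\Omega$ be the open set of interior points with $xf(x)<c$. Near any point of $\Omega$, the two possible values of $s$ are separated by a constant. By Darboux's theorem the sign is therefore locally constant, and so $s$ is differentiable on $\Omega$. Differentiating~\eqref{eq:clairaut} gives $(x-\sqrt{c/s})\,s'=0$. The first factor does not vanish on $\Omega$. Hence $s$ is constant on each component of $\Omega$, and there $f(x)=2\sqrt{cs}-sx$ is a tangent of the hyperbola $c/x$.

A tangent meets the hyperbola only once, so no component of $\Omega$ has both ends in $C=\{x\mid xf(x)=c\}$. Thus $C$ is empty or a closed interval $[p,q]$. If $C$ is empty, then $f$ is linear. Otherwise $f$ is the tangent at $p$ to the left of $p$ and the tangent at $q$ to the right of $q$, which for $p=q$ is again a line. So $f$ is a tangent front. The statements on $Q_\mu$ follow from Theorem~\ref{thm:limit}.
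\end{proof}

\subsection{Analytic results on exact optimality}

It remains to decide on which tangent fronts the hypervolume is exactly optimal. The next lemma rests on the observation that each junction of a line and the hyperbola must then be the worst point of a gap.

\begin{lemma}\label{lem:align}
Let $f$ be a nonlinear tangent front with $c=p=1$ and $x_{\min}<1$. Consider a fine sequence of loss-minimal sets, in each of which all gaps have a common ratio $\delta$. For all but finitely many of these sets there are positive integers $j$ and $m$ with
\[
x_1=1-(2j-1)\Bigl(1-\frac1\delta\Bigr)
\quad\text{and}\quad
\delta^m=\begin{cases}q&\text{if }q<x_{\max},\\ x_\mu&\text{if }q=x_{\max}.\end{cases}
\]
\end{lemma}

\begin{proof}
We have $f(x)=2-x$ for $x\le1$ and $f(x)=1/x$ on $[1,q]$. Let $z_i$ be the worst point of $[x_i,x_{i+1}]$, so that $z_i=\delta x_i$ and $f(z_i)=\delta f(x_{i+1})$. Multiplying~\eqref{eq:first} by $\delta$ gives
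\begin{equation}\label{eq:chord}
(z_i-z_{i-1})\,s(x_i)=f(z_{i-1})-f(z_i)\qquad(1<i<\mu).
\end{equation}

Take a set late enough in the sequence, and suppose that $1$ is not among its worst points. Since the sequence is fine, $z_{i-1}<1<z_i<q$ for some $1<i<\mu$. If $x_i\le1$, then $s(x_i)=1$, and~\eqref{eq:chord} gives $1/z_i=2-z_i$. This contradicts $z_i>1$. If $x_i>1$, then
\[
s(x_i)=\frac1{x_i^2},\qquad f(z_{i-1})=\frac\delta{x_i},\qquad f(z_i)=\frac1{\delta x_i},
\]
and~\eqref{eq:chord} gives $z_{i-1}=x_i/\delta$. Hence $2-z_{i-1}=1/z_{i-1}$, which contradicts $z_{i-1}<1$. So $z_j=1$ for some $j$. If $q<x_{\max}$, then exchanging and rescaling the objectives shows that $q$ is eventually a worst point as well.

The $j-1$ gaps to the left of $x_j=1/\delta$ satisfy $2-\delta x_i=\delta(2-x_{i+1})$. Each of them has length $2(1-1/\delta)$, which gives the formula for $x_1$. By~\eqref{eq:worst}, the terms of $z_j,x_{j+1},z_{j+1},\dots,x_\mu$ that lie in $[1,q]$ are $1,\delta,\delta^2,\dots$. They include $q$ if $q<x_{\max}$, and $x_\mu$ if $q=x_{\max}$.
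\end{proof}

The line and the hyperbola thus impose two different integrality conditions on $\delta$. The following lemma shows that these are compatible only finitely often.

\begin{lemma}\label{lem:arith}
Let $\lambda\ne0$ and $V>0$ be real numbers with $V\ne1$. Only finitely many positive integers $n$ satisfy $(1+\lambda/n)^m=V$ for some positive integer $m$.
\end{lemma}

\begin{proof}
Suppose that there are infinitely many. As $V\ne1$, the exponents $m$ tend to infinity with $n$. Take two solutions with $n_1\ne n_2$. Then $\lambda$ is a root of the rational polynomial $(1+t/n_1)^{m_1}-(1+t/n_2)^{m_2}$, which is nonzero at $t=-n_1$. So $\lambda$ is algebraic and $V\in\mathbb Q(\lambda)$.

Let $\lambda_1,\dots,\lambda_d$ be the conjugates of $\lambda$, and let $\mathrm N$ be the norm from $\mathbb Q(\lambda)$ to $\mathbb Q$. The rational polynomial $P(t)=\prod_k(1+\lambda_kt)$ is nonconstant, and $P(0)=1$. For large $n$, the number $\mathrm N(1+\lambda/n)=P(1/n)$ is therefore a positive rational other than one. Hence $\mathrm N(V)=P(1/n)^m$ is a fixed positive rational other than one, and every exponent in its prime factorization is divisible by arbitrarily large $m$. This is impossible.
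\end{proof}

We can now prove the main result. The implication from (c) to (a) is Theorems~2 and~3 of~\cite{FNT15}. We repeat it briefly, since the formulas are needed later.

\begin{theorem}\label{thm:main}
For every front $f$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\XH(\mu,f)=\XA(\mu,f)$ for all $\mu\ge2$.
\item[(b)] For infinitely many $\mu$, some optimal hypervolume distribution has the ratio $\APP(\XA(\mu,f))$.
\item[(c)] $f$ is linear, or $f(x)=c/x$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (c). For $f(x)=d-\sigma x$ and $t=v-u$, we have
\[
L(u,v)=\sigma t^2/2,\qquad\delta(u,v)=d/(d-\sigma t).
\]
For $f(x)=c/x$ and $t=\ln(v/u)$, we have
\[
L(u,v)=c\,(t-1+e^{-t}),\qquad\delta(u,v)=e^{t/2}.
\]
In both cases the values $t$ of the gaps have a fixed sum, and the loss is strictly convex in $t$. So equal values of $t$ give the unique minimum of the loss. They also give equal ratios, and Lemma~\ref{lem:equal} yields (a). Clearly (a) implies (b).

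Assume (b). By Theorem~\ref{thm:tangent}, $f$ is a tangent front. Suppose that (c) fails. After exchanging and rescaling the objectives if necessary, we have $c=p=1<q$ and $x_{\min}<1$. The sets given by (b) are loss-minimal. They have a common gap ratio $\delta$ by Lemma~\ref{lem:equal}, and $\delta\to1$ by~\eqref{eq:G}, so they form a fine sequence. Lemma~\ref{lem:align} with $x_1=x_{\min}$ and $x_\mu=x_{\max}$ gives
\[
\frac1\delta=1+\frac{x_{\min}-1}{2j-1}
\quad\text{and}\quad
\Bigl(1+\frac{x_{\min}-1}{2j-1}\Bigr)^m=\frac1q .
\]
As $\delta\to1$, infinitely many values of $j$ occur. This contradicts Lemma~\ref{lem:arith}.
\end{proof}

Differentiability cannot be dropped, even at one point. For $0<\sigma<1$, consider the curve formed by $(2+\tau,2-\sigma\tau)$ for $-1\le\tau\le0$ and $(2+\sigma\tau,2-\tau)$ for $0\le\tau\le1$. A gap of parameter length $t$ within one half has loss $\sigma t^2/2$. A gap with parts $t_1,t_2>0$ in both halves has loss
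\[
\sigma t_1^2/2+\sigma t_2^2/2+t_1t_2>\sigma(t_1+t_2)^2/2 .
\]
For odd $\mu$, equal spacing in $\tau$ has no gap of the second kind and is therefore the unique minimizer of the loss. By symmetry, all its gaps have the same ratio. Lemma~\ref{lem:equal} uses only continuity, so the two optimal distributions coincide for every odd $\mu\ge3$.

\subsection{Analytic results for the worst case}

We now fix $\mu$ and let the front vary. Let $\alpha=x_{\max}/x_{\min}$ and $\beta=y_{\max}/y_{\min}$. Let $\delta_\mu$ be the solution in $(1,\min\{\alpha,\beta\}]$ of
\begin{equation}\label{eq:delta}
(\mu-2)^2(\delta-1)^2\min\{\alpha,\beta\}=(\alpha-\delta)(\beta-\delta).
\end{equation}
It exists and is unique, because the left side is nondecreasing from zero and the right side decreases strictly to zero. For fixed $\alpha$ and $\beta$,
\[
\delta_\mu=1+\frac1\mu\sqrt{\frac{(\alpha-1)(\beta-1)}{\min\{\alpha,\beta\}}}+O(\mu^{-2}).
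\]
The idea of comparing a badly approximated point with the smallest contribution, and the use of staircase fronts for lower bounds, are due to Bringmann and Friedrich~\cite{BF13}. The following theorem makes the two bounds meet.

\begin{theorem}\label{thm:worst}
Let $\mu\ge2$ and $\alpha,\beta>1$. The supremum of $\APP(\XH(\mu,f))$ over all fronts with these values of $\alpha$ and $\beta$ equals $\delta_\mu$. In particular, for $\alpha=\beta$ it equals
\[
1+\frac{\alpha-1}{1+(\mu-2)\sqrt\alpha}.
\]
Moreover, every gap of every loss-minimal set of $\mu$ points on such a front has ratio at most $\delta_\mu$.
\end{theorem}

\begin{proof}
Scale so that $x_{\min}=y_{\min}=1$. We assume $\alpha\ge\beta$. For $\alpha<\beta$, exchange the coordinates in the estimate and in the finite set $Y$ below.

\emph{Upper bound.} Let $X$ be loss-minimal, let $[x_j,x_{j+1}]$ have ratio $\delta$, and put $x=x_j$ and $y=f(x_{j+1})$. The worst point is $Z=(\delta x,\delta y)$, so $\delta\le\delta y\le\beta$. In $X\cup\{Z\}$ its contribution is $\gamma=(\delta-1)^2xy$. Every other inner point of this set contributes at least $\gamma$, since otherwise exchanging it for $Z$ would lower the loss of $X$.

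Consider the rectangles~\eqref{eq:con} in $X\cup\{Z\}$. Those of $x_2,\dots,x_j$ have total width at most $x-1$ and total height at most $\beta-\delta y$. Those of $x_{j+1},\dots,x_{\mu-1}$ have total width at most $\alpha-\delta x$ and total height at most $y-1$. We sum the square roots of their areas and apply the Cauchy--Schwarz inequality to each group:
\[
(\mu-2)\sqrt\gamma\le\sqrt{(x-1)(\beta-\delta y)}+\sqrt{(\alpha-\delta x)(y-1)} .
\]
A second application, with weight $\alpha$, gives
\begin{align*}
(\mu-2)^2\gamma
&\le\Bigl(x-1+\frac{\alpha-\delta x}{\alpha}\Bigr)\bigl(\beta-\delta y+\alpha(y-1)\bigr)\\
&=\frac{x(\alpha-\delta)}{\alpha}\,\bigl((\alpha-\delta)y-(\alpha-\beta)\bigr)\\
&\le\frac{x(\alpha-\delta)}{\alpha}\Bigl((\alpha-\delta)y-(\alpha-\beta)\frac{\delta y}\beta\Bigr)
=xy\,\frac{(\alpha-\delta)(\beta-\delta)}{\beta}.
\end{align*}
Dividing by $xy$ and comparing with~\eqref{eq:delta} shows $\delta\le\delta_\mu$.

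\emph{Lower bound.} Let $1<\delta<\delta_\mu$. For $\mu=2$, any front through $(\delta,\delta)$ gives the ratio $\delta$. So let $m=\mu-2\ge1$. For small $\eta>0$ we have $\delta+\eta<\beta$ and
\begin{equation}\label{eq:eta}
m^2(\delta-1)^2(\beta-\eta)<(\alpha-\eta-\delta)(\beta-\eta-\delta).
\end{equation}
Put $A=\alpha-\eta-\delta$ and $B=(\beta-\eta)/\delta-1$. Let $Y$ consist of the $\mu+1$ points $(1,\beta)$, $Z=(\delta,\beta-\eta)$, $(\alpha,1)$, and
\[
P_i=\Bigl(\delta+\frac{iA}m,\ 1+\frac{(m+1-i)B}m\Bigr)\qquad(1\le i\le m).
\]
The contribution of $Z$ is $(\delta-1)^2(\beta-\eta)/\delta$, and that of each $P_i$ is $AB/m^2$. By~\eqref{eq:eta}, $Z$ contributes strictly less than every other inner point.

For $k\ge2$, define a smooth front $f_k$ by joining consecutive points $(u,y_u)$ and $(v,y_v)$ of $Y$ with
\[
f_k(t)=y_v+(y_u-y_v)\Bigl(1-\Bigl(\frac{t-u}{v-u}\Bigr)^2\Bigr)^k .
\]
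Both one-sided derivatives vanish at each junction. As $k\to\infty$, every limit of points on the graphs of the $f_k$ is weakly dominated by a point of $Y$.

Along a subsequence, the sets $\XH(\mu,f_k)$ converge to a tuple $X^*$ of $\mu$ points in the plane that includes both extreme points. Take $r=(0,0)$. Since $Y\setminus\{Z\}$ lies on every $f_k$, continuity of the dominated area gives $\HYP_r(X^*)\ge\HYP_r(Y\setminus\{Z\})$. Replace each point of $X^*$ by a point of $Y$ that weakly dominates it. This gives a set $Y'\subset Y$ of at most $\mu$ points that contains both extreme points and has $\HYP_r(Y')\ge\HYP_r(Y\setminus\{Z\})$. If $Y'$ contained $Z$, it would omit some $P_i$ and have a smaller hypervolume. So $Z\notin Y'$.

Every point of $X^*$ thus has first coordinate at most $1$ or second coordinate at most $(\beta-\eta)/\delta$. It approximates $Z$ with ratio at least $\delta$. As $Z$ lies on every $f_k$, we get $\liminf\APP(\XH(\mu,f_k))\ge\delta$ along the subsequence.
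\end{proof}

\subsection{Evaluation for the numerically studied fronts}

The experiments in~\cite{FNT15} use scaled and translated copies of the curves $\xi^k+\zeta^k=1$ with $\xi,\zeta\in[0,1]$ and $k>0$. These fronts are smooth. For $k\ne1$ their slope is zero or infinite at the ends, so they are not tangent fronts. By Theorems~\ref{thm:limit} and~\ref{thm:tangent}, their error quotient converges to a constant larger than one, for every $k\ne1$ and every scaling.

As an example, take $f(x)=1+\sqrt{1-(x-1)^2}$ on $[1,2]$. With $x=1+\sin\theta$ and $t=\sin\theta+\cos\theta$, we have
\[
w^2=\frac{t-1}{2(t+1)},\qquad\sqrt s\,dx=\sqrt{\sin\theta\cos\theta}\,d\theta,\qquad w\sqrt s\,dx=\frac{t-1}2\,d\theta .
\]
Hence $\|w\|=1-1/\sqrt2$, $H=\Gamma(3/4)^2/\sqrt\pi$, and $G=1-\pi/4$. The errors of the two distributions are asymptotically about $0.2481/\mu$ and $0.2146/\mu$, and $\lim Q_\mu\approx1.156$.

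\section{Results with a reference point}\label{sec:ref}

We now allow arbitrary sets of $\mu$ points. The reference point then supplies two free parameters, and one might hope that tuning them makes the hypervolume optimal on further fronts. We show that it does not.

\begin{definition}
Among all solution sets of $\mu$ points, $\XHr(\mu,r,f)$ denotes one that maximizes $\HYP_r$, and $\XAr(\mu,f)$ denotes one that minimizes $\APP$. Their error quotient is
\[
\widehat Q_\mu(r)=\frac{\APP(\XHr(\mu,r,f))-1}{\APP(\XAr(\mu,f))-1}.
\]
\end{definition}

\subsection{Optimal distributions}

The following lemma connects these sets with Section~\ref{sec:fixed}. The sufficiency of the condition in (a) is~\cite[Lemma~4]{FNT15}.

\begin{lemma}\label{lem:free}
Let $f$ be a front.
\begin{enumerate}
\item[(a)] $\XAr(\mu,f)$ is the unique set of $\mu$ points for which all $\mu+1$ terms in~\eqref{eq:app} are equal, and $\mu\,(\APP(\XAr(\mu,f))-1)\to G$.
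\item[(b)] All points of $\XHr(\mu,r,f)$ exceed $r$ in both coordinates, and this set is loss-minimal.
\item[(c)] If $r_1<x_{\min}$ and $r_2<y_{\min}$, then the first and last terms in~\eqref{eq:app} are $1+O(\mu^{-2})$ for $\XHr(\mu,r,f)$. The implied constant depends only on $r$ and the extreme points.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), treat $[x_{\min},x_1]$ and $[x_\mu,x_{\max}]$ as two further gaps, whose ratios are the first and last terms in~\eqref{eq:app}. The shifting argument of Lemma~\ref{lem:equal} shows that all terms are equal for every minimizer. Their common value $\delta$ determines $x_1,\dots,x_\mu$, and $\delta x_\mu$ increases strictly with $\delta$. So only one $\delta$ gives $\delta x_\mu=x_{\max}$. This value tends to one by~\eqref{eq:G}, and Lemma~\ref{lem:sums} gives the limit.

For (b), a point that does not exceed $r$ in both coordinates contributes nothing. Replacing it by an unused point that does would increase the hypervolume. So $x_1$, $x_\mu$, and all points of the front between them exceed $r$, and~\eqref{eq:hyp} shows that the set is loss-minimal.

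For (c), suppose that $x_1>x_{\min}$ and add $x_{\min}$ to the set. By optimality, its contribution is at most that of each of the $\mu-1$ inner points of the enlarged set. The Cauchy--Schwarz inequality, applied to their rectangles, gives
\[
(x_{\min}-r_1)\bigl(y_{\max}-f(x_1)\bigr)\le\frac{(x_{\max}-x_{\min})(y_{\max}-y_{\min})}{(\mu-1)^2}.
\]
The same bound holds for $(x_{\max}-x_\mu)(y_{\min}-r_2)$, and (c) follows.
\end{proof}

\subsection{Analytic results for a fixed front}

On a smooth front, every fixed reference point below $(x_{\min},y_{\min})$ turns out to be asymptotically as good as the best tuning.

\begin{theorem}\label{thm:limitr}
For every front and every sequence of reference points $r^{(\mu)}$,
\[
\liminf_{\mu\to\infty}\widehat Q_\mu(r^{(\mu)})\ge H\|w\|/G .
\]
If $f$ is smooth and $r$ is fixed with $r_1<x_{\min}$ and $r_2<y_{\min}$, then $\widehat Q_\mu(r)\to H\|w\|/G$.
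\end{theorem}

\begin{proof}
For the first claim, we may pass to a subsequence along which the quotient tends to its lower limit, and we may assume that this limit is finite. By Lemma~\ref{lem:free}(a), the ratios of the hypervolume-optimal sets then tend to one. So $x_1\to x_{\min}$ and $x_\mu\to x_{\max}$ by~\eqref{eq:app}. The sets are loss-minimal by Lemma~\ref{lem:free}(b), and the claim follows from Lemma~\ref{lem:largest}.

For the second claim, Lemma~\ref{lem:free}(c) gives the convergence of $x_1$ and $x_\mu$ and shows that the outer terms in~\eqref{eq:app} are $1+o(1/\mu)$. By Lemma~\ref{lem:largest}, the largest gap ratio is $1+(H\|w\|+o(1))/\mu$.
\end{proof}

The characterization of exact optimality carries over as well. Optimal reference points for lines and hyperbolas were given in~\cite[Section~4]{FNT15}, and the converse is the new part.

\begin{theorem}\label{thm:mainr}
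For every front $f$, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $\mu\ge2$ there is an $r$ with $\XHr(\mu,r,f)=\XAr(\mu,f)$.
\item[(b)] For infinitely many $\mu$ there is an $r$ such that some set $\XHr(\mu,r,f)$ has the ratio $\APP(\XAr(\mu,f))$.
\item[(c)] $f$ is linear, or $f(x)=c/x$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (c). By Lemma~\ref{lem:free}(a) and the formulas in the proof of Theorem~\ref{thm:main}, the set $\XAr(\mu,f)$ is an arithmetic or a geometric progression. Continue it by terms $x_0$ and $x_{\mu+1}$, extend $f$ by its formula, and put $r=(x_0,f(x_{\mu+1}))$. By Lemma~\ref{lem:free}(b), only sets $X\subset(x_0,x_{\mu+1})$ can be optimal. For them,
\[
\HYP_r(X)=\int_{x_0}^{x_{\mu+1}}(f-r_2)-L\bigl(X\cup\{x_0,x_{\mu+1}\}\bigr).
\]
By strict convexity of the loss, the progression is the unique maximizer. This gives (a), which implies (b).

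Assume (b). Theorems~\ref{thm:limitr} and~\ref{thm:tangent} show that $f$ is a tangent front. If (c) fails, we may again assume $c=p=1<q$ and $x_{\min}<1$. By Lemma~\ref{lem:free}, the sets given by (b) satisfy the hypotheses of Lemma~\ref{lem:align}, with $\delta\to1$, $y_{\max}=\delta f(x_1)$, and $x_{\max}=\delta x_\mu$. Hence $q$ is a positive integer power of $\delta$, and
\[
2-x_{\min}=\delta\,(2-x_1)=1+2j(\delta-1),
\quad\text{that is,}\quad
\delta=1+\frac{1-x_{\min}}{2j}.
\]
Infinitely many values of $j$ occur, which contradicts Lemma~\ref{lem:arith}.
\end{proof}

\subsection{Analytic results for the worst case}

Finally, we consider the worst case for a fixed reference point, as in~\cite{BF13}. It agrees with that of Theorem~\ref{thm:worst} up to terms of third order.

\begin{theorem}\label{thm:worstr}
Fix the two extreme points and a reference point with $r_1<x_{\min}$ and $r_2<y_{\min}$. Let $W_\mu$ be the supremum of $\APP(\XHr(\mu,r,f))$ over all fronts with these extreme points. For all sufficiently large $\mu$,
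\[
\delta_\mu-O(\mu^{-3})\le W_\mu\le\delta_\mu .
\]
In particular, $\mu\,(W_\mu-1)\to\sqrt{(\alpha-1)(\beta-1)/\min\{\alpha,\beta\}}$.
\end{theorem}

\begin{proof}
Put $\ee=\delta_\mu-1=\Theta(1/\mu)$. All gap ratios are at most $\delta_\mu$ by Lemma~\ref{lem:free}(b) and Theorem~\ref{thm:worst}. For large $\mu$, so are the outer terms in~\eqref{eq:app} by Lemma~\ref{lem:free}(c). This proves the upper bound.

For the lower bound, use the normalization and the set $Y$ from the proof of Theorem~\ref{thm:worst}, with
\[
\eta=\frac{\beta\ee^2}{\min\{1-r_1,1-r_2\}},\qquad\delta=1+\ee\Bigl(1-\frac{2\eta}{\beta-1}\Bigr).
\]
Let $\mu$ be large and $D=(\alpha-\delta_\mu)(\beta-\delta_\mu)$. Then $1<\delta<\delta_\mu$ and $\delta_\mu+\eta<\beta$. By~\eqref{eq:delta}, the left side of~\eqref{eq:eta} is at most $D\,(1-2\eta/(\beta-1))^2$. The right side is at least $D\,(1-\eta/(\beta-\delta_\mu))^2$. Since $\beta-\delta_\mu>(\beta-1)/2$, inequality~\eqref{eq:eta} holds.

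The two extreme points of $Y$ contribute $(1-r_1)\eta$ and $(1-r_2)\eta$. Both values are at least $\beta\ee^2$, which exceeds the contribution of $Z$. So $Z$ contributes strictly less than every other point of $Y$. The limit argument in the proof of Theorem~\ref{thm:worst} therefore applies with the given $r$ and without requiring the extreme points. It gives $W_\mu\ge\delta=\delta_\mu-O(\mu^{-3})$.
\end{proof}

\section{Conclusions}

Hypervolume maximization and multiplicative approximation are two different goals for a population, and we have determined when they agree for two objectives. Among differentiable fronts, the lines and hyperbolas of Friedrich, Neumann, and Thyssen are the only ones on which they agree for infinitely many population sizes. Asymptotic agreement holds in addition for hyperbolas prolonged by their tangents. On every other front, the error of the hypervolume eventually exceeds the optimal error by at least a constant factor larger than one. On smooth fronts the limiting factor is $H\|w\|/G$, and no choice of the reference point reduces it. The worst case over all fronts is given by the quadratic equation~\eqref{eq:delta}.

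Our proof gives no bound on the finitely many population sizes at which the two goals may agree on other fronts, and it would be useful to have one. It also remains open to classify the fronts with kinks on which they agree for all $\mu$, and to characterize exact agreement for three or more objectives.

\begin{thebibliography}{99}

\bibitem{AST94}
A.~Aggarwal, B.~Schieber, and T.~Tokuyama.
Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications.
\emph{Discrete \& Computational Geometry}, 12:263--280, 1994.

\bibitem{ABBZ09}
A.~Auger, J.~Bader, D.~Brockhoff, and E.~Zitzler.
Theory of the hypervolume indicator: optimal $\mu$-distributions and the choice of the reference point.
In \emph{Foundations of Genetic Algorithms (FOGA)}, pages 87--102, 2009.

\bibitem{BNE07}
N.~Beume, B.~Naujoks, and M.~Emmerich.
SMS-EMOA: Multiobjective selection based on dominated hypervolume.
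\emph{European Journal of Operational Research}, 181:1653--1669, 2007.

\bibitem{BF13}
K.~Bringmann and T.~Friedrich.
Approximation quality of the hypervolume indicator.
\emph{Artificial Intelligence}, 195:265--290, 2013.

\bibitem{Bro10}
D.~Brockhoff.
Optimal $\mu$-distributions for the hypervolume indicator for problems with linear bi-objective fronts: exact and exhaustive results.
In \emph{Simulated Evolution and Learning (SEAL)}, 2010.

\bibitem{Cla47}
J.~A. Clarkson.
A property of derivatives.
\emph{Bulletin of the American Mathematical Society}, 53:124--125, 1947.

\bibitem{Emm26}
M.~Emmerich.
The magnitude of dominated sets: a Pareto compliant indicator grounded in metric geometry.
arXiv:2604.18147, 2026.

\bibitem{EDB07}
M.~Emmerich, A.~Deutz, and N.~Beume.
Gradient-based/evolutionary relay hybrid for computing Pareto front approximations maximizing the S-metric.
In \emph{Hybrid Metaheuristics}, 2007.

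\bibitem{FNT15}
T.~Friedrich, F.~Neumann, and C.~Thyssen.
Multiplicative approximations, optimal hypervolume distributions, and the choice of the reference point.
\emph{Evolutionary Computation}, 23(1):131--159, 2015.
Statement numbers refer to arXiv:1309.3816.

\bibitem{KFP16}
T.~Kuhn, C.~M. Fonseca, L.~Paquete, S.~Ruzika, M.~M. Duarte, and J.~R. Figueira.
Hypervolume subset selection in two dimensions: formulations and algorithms.
\emph{Evolutionary Computation}, 24(3):411--425, 2016.

\bibitem{PY00}
C.~H. Papadimitriou and M.~Yannakakis.
On the approximability of trade-offs and optimal access of web sources.
In \emph{Foundations of Computer Science (FOCS)}, pages 86--92, 2000.

\bibitem{Rud87}
W.~Rudin.
\emph{Real and Complex Analysis}.
McGraw-Hill, third edition, 1987.

\bibitem{War26}
L.~Warnow.
A common quality theory for approximations of the nondominated set in multi-objective optimization.
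arXiv:2612.38840, 2026.

\bibitem{ZT99}
E.~Zitzler and L.~Thiele.
Multiobjective evolutionary algorithms: a comparative case study and the strength Pareto approach.
\emph{IEEE Transactions on Evolutionary Computation}, 3:257--271, 1999.

\end{thebibliography}

\end{document}
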